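\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\imath}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The Butterfly Low-Rank Property of Fourier Integral Operators:\\
A Characterization and Optimal Rank Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Butterfly algorithms need the kernel $e^{2\pi\ii\Phi(x,\xi)}$ to have bounded numerical rank on pairs of boxes whose widths have product at most one. For continuous real phases that are homogeneous of degree one in $\xi\in\R^d$, $d\ge2$, and for errors in the uniform norm, we prove that this holds if and only if the mixed derivatives $\p_{x_i}\p_{\xi_j}\Phi$ are bounded. The $\eps$-rank is then $O(\eps^{-d(d-1)/(2d-1)})$, and the exponent is optimal. For analytic phases the rank is $O(\log^d(1/\eps)/\log\log(1/\eps))$, and one explicit phase attains this order on every fixed pair of boxes as $\eps\to0$. For $C^s$ phases, with $s\ge2$ an integer, we find the worst-case rank up to constants on every pair whose widths have product one. None of the bounds needs the frequency box to avoid $\xi=0$. Finally, for bounded mixed derivatives and small entrywise error $\eps\ge1/N$, the worst-case linear circuit complexity of the discrete operator on $N^d$ points is $\eps^{1-d}N^d$, up to powers of $\log N$.
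\end{abstract}

\section{Introduction}

A Fourier integral operator (FIO) with unit amplitude in dimension $d\ge2$ acts by
\[
(\mathcal Lf)(x)=\int_{\R^d}e^{2\pi\ii\Phi(x,\xi)}\widehat f(\xi)\,d\xi .
\]
We use the following conventions.
\begin{itemize}
\item A \emph{phase} is a continuous function $\Phi:[0,1]^d\times\R^d\to\R$ with $\Phi(x,\lambda\xi)=\lambda\Phi(x,\xi)$ for $\lambda>0$.
\item A phase is called $C^s$ if it is $C^s$ on $[0,1]^d\times(\R^d\setminus\{0\})$, and \emph{analytic} if it is real analytic near that set.
\item For a vector, $|\cdot|$ is the maximum norm. A \emph{box} $A$ is a closed axis-parallel cube, and $w_A$ is its width.
\end{itemize}
For $N$ a power of two, let $X=\{0,1/N,\dots,(N-1)/N\}^d$ and $\Omega=\{-N/2,\dots,N/2-1\}^d$. The discrete operator is
\begin{equation}\label{eq:fio}
(Lf)(x)=\sum_{\xi\in\Omega}e^{2\pi\ii\Phi(x,\xi)}\widehat f(\xi),\qquad x\in X.
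\end{equation}
Boxes $A\subset[0,1]^d$ and $B\subset\R^d$ form an \emph{admissible pair} if $w_Aw_B\le1$. Let $r_\eps(A,B)$ be the least number of products $\alpha(x)\beta(\xi)$ whose sum is within $\eps$ of the kernel everywhere on $A\times B$. Butterfly methods for \eqref{eq:fio} rest on bounds for this number.

\subsection{Previous work}

The butterfly scheme goes back to Michielssen and Boag \cite{MB}. Cand\`es, Demanet and Ying \cite{CDY} brought it to planar FIOs through polar coordinates and proved a rank bound $O(\log^4(1/\eps))$ for analytic phases. Their estimate (1.5) for the size of the residue phase already involves only mixed second derivatives. Li, Yang and Ying \cite[Theorem 3.1]{LYY} proved the same rank bound for Cartesian boxes. They assume that $d=2$, that $\Phi$ is analytic, that $N$ is large and that $\operatorname{dist}(B,0)\ge N/4$.

The interpolation error was analyzed further by Demanet et al.\ \cite{SAR} and by B\"orm, B\"orst and Melenk \cite{BBM}. The exponential convergence in \cite{BBM} gives rank $O(\log^d(1/\eps))$ on regions where the phase is analytic. This is the best published bound for general analytic phases that we know of. For the Fourier kernel the rank has order $\log(1/\eps)/\log\log(1/\eps)$ per dimension \cite{Widom,RT}.

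An algebraic line of work takes low rank on complementary blocks as a hypothesis and builds factorizations from it \cite{BF}, recently with quasi-optimality guarantees \cite{Le,Persson}. Separated approximation of non-oscillatory functions of mixed smoothness is a classical subject, developed notably by Temlyakov; see \cite[Section 7.3]{DTU} and \cite{GHS}. From it we borrow the principle that the approximation rates in the two variables multiply.

\subsection{Motivation}

The theorem of \cite{LYY} leaves three questions. First, FIOs are defined with smooth phases, and media of limited regularity give rougher ones. Which phases have the low-rank property? Second, Section 3 of \cite{LYY} states that the property fails in general near $\xi=0$. Does the singularity obstruct low rank, or only polynomial interpolation in $\xi$? Third, how does the rank really depend on $\eps$?

\subsection{Our contribution}

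Write
\[
\square\Phi(x,x';\xi,\xi')=\Phi(x,\xi)-\Phi(x',\xi)-\Phi(x,\xi')+\Phi(x',\xi').
\]
We call $\Phi$ \emph{mixed Lipschitz} with constant $M$ if
\begin{equation}\label{eq:ML}
|\square\Phi(x,x';\xi,\xi')|\le M|x-x'|\,|\xi-\xi'|\qquad\text{for all }x,x',\xi,\xi'.
\end{equation}
Difference quotients and mollification show that this holds for some $M$ exactly when all distributional derivatives $\p_{x_i}\p_{\xi_j}\Phi$ are bounded. Put
\[
\kappa=\frac{d(d-1)}{2d-1},\qquad
\Lambda_\eps=\frac{\log(1/\eps)}{\log\log(1/\eps)}\quad(0<\eps\le1/16).
\]
Theorems \ref{thm:upper}, \ref{thm:converse} and \ref{thm:lower} give the following answers. The upper bounds hold on all admissible pairs, including those with $0\in B$.
\begin{itemize}
\item \emph{The exact hypothesis.} The ranks are uniformly bounded if and only if $\Phi$ is mixed Lipschitz. A bound at one accuracy below $1$, on the middle level of the butterfly, for infinitely many $N$, already forces \eqref{eq:ML}. In turn \eqref{eq:ML} gives $r_\eps=O(\eps^{-\kappa})$, and $\kappa$ cannot be lowered. In the plane $\kappa=2/3$.
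\item \emph{Analytic phases.} Here $r_\eps=O(\log^d(1/\eps)/\log\log(1/\eps))$. No bound of smaller order holds for all small $\eps$, even on one fixed pair. Thus the optimal replacement for the rank $\log^4(1/\eps)$ in the theorem of \cite{LYY} is $\log^2(1/\eps)/\log\log(1/\eps)$.
\item \emph{Finite smoothness.} For $C^s$ phases, with $s\ge2$ an integer, we determine the worst-case rank up to constants on each pair with $w_Aw_B=1$. In particular, at frequencies of size $N$ the Fourier rank $O(\Lambda_\eps^d)$ persists down to $\eps\approx N^{1-s/2}$, and the exponent $1-s/2$ is sharp.
\end{itemize}
We also show that for every mixed Lipschitz phase and $1/N\le\eps\le1/2$, the sum \eqref{eq:fio} can be evaluated with entrywise kernel error $\eps$ in $\eps^{1-d}N^d(\log N)^{O(1)}$ operations. For small $\eps$ this is optimal among linear circuits, in the worst case over the class and up to logarithms. For analytic phases the algorithm of \cite{LYY} remains the faster one.

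\subsection{Organization}

Section \ref{sec:structure} fixes notation. Section \ref{sec:upper} proves the rank bounds, and Section \ref{sec:lower} proves the converse and the lower bounds. Section \ref{sec:alg} contains the algorithm and its complexity. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{The butterfly structure}\label{sec:structure}

A butterfly algorithm descends a dyadic tree in space while it ascends a dyadic tree in frequency, so that the product of the widths stays fixed. For each pair $(A,B)$ it stores a short expansion, valid on $A$, of the contribution of the frequencies in $B$.

One level plays a special role below. For $N=4^k$ with $k\ge2$, a \emph{middle pair} consists of a dyadic box $A\subset[0,1]^d$ of width $N^{-1/2}$ and a dyadic box $B\subset\{N/4\le|\xi|\le N/2\}$ of width $N^{1/2}$. Such pairs satisfy the geometric hypotheses of \cite{LYY}. The \emph{sampled block} of the pair is the kernel matrix indexed by the points of $X$ and $\Omega$ in the corresponding half-open boxes.

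For any function $F$ on a product $U\times V$, let $r_\eps(F)$ be the least $r\ge0$ such that
\[
\sup_{U\times V}\Big|F(u,v)-\sum_{j=1}^r\alpha_j(u)\beta_j(v)\Big|\le\eps
\]
for some functions $\alpha_j,\beta_j$. This number is unchanged when $F$ is multiplied by a unimodular function of one variable. It does not increase under restriction, and it is subadditive when $U$ or $V$ is cut into pieces.

We need one more rule. Suppose that $G=\sum_{k\ge0}t^kG_k(u,v)$ for $t\in[0,1]$, where $t$ is grouped with one of the two variables. For $\nu,p>0$,
\begin{equation}\label{eq:sum}
r_\eta(G_k)\le C\Big(\frac{4^{-k}\nu}{\eta}\Big)^p\ \text{ for all $k\ge0$ and $\eta>0$}
\quad\Longrightarrow\quad
r_\eps(G)\le\frac{2^pC}{1-2^{-p}}\Big(\frac\nu\eps\Big)^p.
\end{equation}
To see this, approximate $G_k$ with error $2^{-k-1}\eps$ and add the ranks.

Unless stated otherwise, constants denoted by $C$ or implicit in $\lesssim$ do not depend on $\eps$, $N$ or the boxes.

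\section{Low-rank approximations}\label{sec:upper}

For a $C^s$ phase, let $\|\Phi\|_s$ be the maximum of $|\p_x^\alpha\p_\xi^\gamma\Phi|$ over $x\in[0,1]^d$, $|\xi|=1$ and orders $|\alpha|+|\gamma|\le s$. For a pair $(A,B)$ put
\[
N_B=\max_{\xi\in B}|\xi|,\qquad a=w_A,\qquad b=\frac{w_B}{N_B},\qquad
\T_s=\min\Big\{\Big(\frac{N_Ba^s}{\eps}\Big)^{d/s},\ \Big(\frac{N_Bb^s}{\eps}\Big)^{(d-1)/s}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $\Phi$ be a phase, let $(A,B)$ be any admissible pair, and let $0<\eps\le1/16$.
\begin{itemize}
\item[(i)] If $\Phi$ satisfies \eqref{eq:ML}, then $r_\eps(A,B)\le C\eps^{-\kappa}$ with $C=C(d,M)$.
\item[(ii)] If $\Phi$ is $C^s$ for an integer $s\ge2$, then $r_\eps(A,B)\le C(\Lambda_\eps^d+\T_s)$, where $C$ depends only on $d$, $s$ and a bound for $\|\Phi\|_s$.
\item[(iii)] If $\Phi$ is analytic, then $r_\eps(A,B)\le C\log^d(1/\eps)/\log\log(1/\eps)$ with $C=C(\Phi)$.
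\end{itemize}
\end{theorem}

Since $ab\le1/N_B$, one of $a,b$ is at most $N_B^{-1/2}$. Hence $\T_s\le1$ whenever $\eps\ge N_B^{1-s/2}$. On a middle pair with $\eps\le N^{1-s/2}$, the term $\T_s$ has order $(N^{1-s/2}/\eps)^{(d-1)/s}$.

The proof removes one-variable factors from the kernel and uses polar-type coordinates, as in \cite{CDY}. The gain comes from homogeneity: however rough the phase is, the kernel is entire in the radial variable. Part (ii) needs a lemma.

\begin{lemma}\label{lem:onesided}
Let $m\ge1$ and $\delta>0$. Let $f_0(z,y)$ and $f_1(z,y)$ be real functions that are $C^s$ in $z\in[0,1]^m$, with $y$ in an arbitrary set. Assume that $|\p_z^\alpha f_i|\le C_0$ for $|\alpha|<s$ and $|\p_z^\alpha f_i|\le C_0\delta$ for $|\alpha|=s$. Then, for $0<\eps\le1/16$ and with $(z,t)\in[0,1]^{m+1}$ separated from $y$,
\[
r_\eps\big(e^{2\pi\ii(f_0+tf_1)}\big)\le C(m,s,C_0)\big(\Lambda_\eps^{m+1}+(\delta/\eps)^{m/s}\big).
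\]
If $f_1=0$, then $\Lambda_\eps^{m+1}$ may be replaced by $\Lambda_\eps^m$.
\end{lemma}

\begin{proof}
Suppose first that $\delta\le1$. Write $f_0+tf_1=P+E$, where $P$ is the Taylor polynomial in $z$ of degree $s-1$ at $0$. Then
\[
e^{2\pi\ii(f_0+tf_1)}=e^{2\pi\ii P}+G,\qquad G=e^{2\pi\ii P}(e^{2\pi\ii E}-1).
\]
As a polynomial in $(z,t)$, $P$ has degree at most $s$ and bounded coefficients. So $|e^{2\pi\ii P}|\le\eps^{-C}$ on the complex polydisc of radius $\varrho=2\log^{1/s}(1/\eps)$. By Cauchy's estimate, the Taylor terms of $e^{2\pi\ii P}$ of total degree at least $j$ contribute at most $2\eps^{-C}\varrho^{-j}$ on the unit cube. This is below $\eps/2$ for some $j\lesssim\Lambda_\eps$. There remain $O(\Lambda_\eps^{m+1})$ monomials, or $O(\Lambda_\eps^m)$ if $f_1=0$.

The function $G$ is entire in $t$, and its $C^s$ norm in $z$ is $O(\delta)$ for complex $|t|\le4$. Thus $G=\sum t^kG_k$, where $G_k$ has $C^s$ norm at most $\nu_k=C4^{-k}\delta$. If $\eta\ge\nu_k$, then $r_\eta(G_k)=0$. Otherwise we use Taylor polynomials on $j^m$ equal subcubes. They have error $O(\nu_kj^{-s})$ and rank $O(j^m)$, so $r_\eta(G_k)\lesssim(\nu_k/\eta)^{m/s}$. Now \eqref{eq:sum} gives $r_{\eps/2}(G)\lesssim(\delta/\eps)^{m/s}$.

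If $\delta>1$, cut $[0,1]^m$ into $\lceil\delta^{1/s}\rceil^m$ equal cubes. After rescaling, each satisfies the hypotheses with $\delta=1$. The total rank is $\lesssim\delta^{m/s}(\Lambda_\eps^{m+1}+\eps^{-m/s})\lesssim(\delta/\eps)^{m/s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Local coordinates.} The $2d$ cones $\{\pm\xi_i=|\xi|\}$ cover $\R^d$, so it suffices to treat $B\cap\Gamma$ with $\Gamma=\{\xi_1=|\xi|\}$. On $\Gamma$ write
\begin{equation}\label{eq:cone}
\xi=\tau(1,\theta),\quad\tau\ge0,\quad\theta\in[-1,1]^{d-1},\qquad
\phi(x,\theta)=\Phi(x,(1,\theta)),
\end{equation}
so that $\Phi=\tau\phi$. On $B\cap\Gamma$ we have $\tau=N_B-tw_B$ with $t\in[0,1]$.

Moreover, $\theta$ stays in a subcube of $[-1,1]^{d-1}$ of width $\omega=\min(2,4b)$. This is trivial if $b\ge1/2$. If $b<1/2$, then $\tau\ge N_B/2$, and any two points of $B\cap\Gamma$ satisfy
\[
\tau|\theta-\theta'|\le|\tau\theta-\tau'\theta'|+|\tau-\tau'|\le2w_B.
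\]
We may therefore write $x=x_0+au$ and $\theta=\theta_0+\omega v$ with $u\in[0,1]^d$ and $v\in[0,1]^{d-1}$. Note that
\begin{equation}\label{eq:sizes}
a\le1,\qquad\omega\le2,\qquad w_Ba\le1,\qquad N_Ba\omega\le4,\qquad w_B\le2N_B.
\end{equation}
Define
\[
R_0(u,v)=N_B\,\square\phi(x,x_0;\theta,\theta_0),\qquad
R_1(u,v)=-w_B\,[\phi(x,\theta)-\phi(x_0,\theta)].
\]
Then
\[
\Phi(x,\xi)=\Phi(x_0,\xi)+N_B[\phi(x,\theta_0)-\phi(x_0,\theta_0)]+R_0+tR_1 .
\]
The first two terms depend on one variable each. It remains to separate $u$ from $(v,t)$ in
\begin{equation}\label{eq:radial}
e^{2\pi\ii(R_0+tR_1)}=\sum_{k\ge0}t^kF_k(u,v),\qquad
F_k=e^{2\pi\ii R_0}\frac{(2\pi\ii R_1)^k}{k!}.
\end{equation}

\emph{Part (i).} Let $\|F\|_*$ be the sum of four quantities: $\sup|F|$, the Lipschitz constants of $F$ in $u$ and in $v$, and its mixed Lipschitz constant. By the product rule for differences, this is a Banach algebra norm. Taking $\xi'=0$ in \eqref{eq:ML} gives
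\begin{equation}\label{eq:lipx}
|\phi(x,\theta)-\phi(x',\theta)|\le M|x-x'|.
\end{equation}
From \eqref{eq:ML}, \eqref{eq:sizes} and \eqref{eq:lipx} we get $\|R_0\|_*\le16M$ and $\|R_1\|_*\le6M$. Hence
\[
\|F_k\|_*\le e^{32\pi M}(12\pi M)^k/k!\le e^{80\pi M}4^{-k}.
\]

For an integer $n\ge1$, rounding to the centers of uniform subcubes gives maps $u\mapsto\bar u$ and $v\mapsto\bar v$. Each takes at most $n$ values, with $|u-\bar u|\le n^{-1/d}$ and $|v-\bar v|\le n^{-1/(d-1)}$. Gordon's blending approximant \cite{Gordon}
\[
F(\bar u,v)+F(u,\bar v)-F(\bar u,\bar v)
\]
has rank at most $2n$. Its error is $|\square F(u,\bar u;v,\bar v)|\le\|F\|_*n^{-1/\kappa}$, since $1/\kappa=1/d+1/(d-1)$. For $\eta\ge\|F\|_*$ we can use the zero approximant. So $r_\eta(F)\le4(\|F\|_*/\eta)^\kappa$ for all $\eta>0$, and (i) follows from \eqref{eq:sum}.

\emph{Part (ii).} A $C^2$ phase is mixed Lipschitz, so $R_0$ and $R_1$ are bounded. For orders $1\le|\alpha|,|\gamma|\le s-1$, the mean value theorem and \eqref{eq:sizes} give
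\[
|\p_u^\alpha R_0|+|\p_v^\gamma R_0|\lesssim N_Ba\omega\le4,\qquad
|\p_u^\alpha R_1|+|\p_v^\gamma R_1|\lesssim w_Ba\le1 .
\]
For $|\alpha|=|\gamma|=s$ and $i=0,1$, direct differentiation gives $|\p_u^\alpha R_i|\lesssim N_Ba^s$ and $|\p_v^\gamma R_i|\lesssim N_Bb^s$.

Apply Lemma \ref{lem:onesided} twice. First take $z=v$, $y=u$, $f_i=R_i$ and $\delta=N_Bb^s$. Then take $z=u$, $y=(v,t)$, $f_0=R_0+tR_1$, $f_1=0$ and $\delta=N_Ba^s$. The smaller of the two bounds is (ii).

\emph{Part (iii).} The function $\phi$ is holomorphic on a complex neighborhood of $[0,1]^d\times[-1,1]^{d-1}$. Since $\omega\le2$, there is $\varrho=\varrho(\Phi)>0$ such that $R_0$ and $R_1$ are holomorphic in $v$ within distance $\varrho$ of $[0,1]^{d-1}$. On that convex set, integration along segments gives $|R_0|\lesssim N_Ba\omega\le4$ and $|R_1|\lesssim w_Ba\le1$. Therefore $|F_k|\le C^{k+1}/k!$ there.

We can thus truncate \eqref{eq:radial} after $O(\Lambda_\eps)$ terms with error $\eps/2$. Cut $[0,1]^{d-1}$ into $O(1)$ cubes of width at most $\varrho/2$. On each, a Taylor polynomial in $v$ of degree $O(\log(1/\eps))$ approximates a retained $F_k$ within $2^{-k-2}\eps$. The total rank is $O(\Lambda_\eps\log^{d-1}(1/\eps))$.
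\end{proof}

\section{Necessity and optimality}\label{sec:lower}

\subsection{Bounded rank forces bounded mixed derivatives}

\begin{theorem}\label{thm:converse}
For a phase $\Phi$ the following are equivalent.
\begin{itemize}
\item[(a)] $\Phi$ is mixed Lipschitz.
\item[(b)] For every $\eps>0$, the ranks $r_\eps(A,B)$ are bounded over all admissible pairs.
\item[(c)] There are $\eps\in(0,1)$ and $r<\infty$ such that, for infinitely many $N=4^k$, every middle pair has $r_\eps(A,B)\le r$.
\end{itemize}
If (c) holds, then for all $i,j$
\begin{equation}\label{eq:hess}
|\p_{x_i}\p_{\xi_j}\Phi|\le\frac r{1-\eps^2}\qquad\text{almost everywhere.}
\end{equation}
If $\Phi$ is $C^1$, all of this remains true when the bound in (c) is imposed only on the sampled blocks.
\end{theorem}

The kernel determines $\Phi$ only modulo one, and nothing is assumed about the factors of the approximation. The next lemma deals with both difficulties. It combines connectedness with the usual volume bound for nets of a low-rank matrix; compare \cite{ALSV}.

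\begin{lemma}\label{lem:winding}
Let $U,V$ be connected and let $\Phi:U\times V\to\R$ be continuous. If $r_\eps(e^{2\pi\ii\Phi})\le r$ for some $\eps<1$, then
\[
|\square\Phi|\le m:=\Big(1+\frac8{1-\eps}\Big)^{2r}.
\]
\end{lemma}

\begin{proof}
Let $K=e^{2\pi\ii\Phi}$, let $K'$ be the approximant, and put $\eta=(1-\eps)/2$. The functions $K'(\cdot,\xi)$ lie in the ball of radius $2$ of a subspace of $\ell^\infty(U)$ of real dimension at most $2r$. That ball is covered by at most $(1+4/\eta)^{2r}=m$ balls of radius $\eta$. This splits $V$ into at most $m$ classes.

If $\xi$ and $\zeta$ are in the same class, then $|K(x,\xi)-K(x,\zeta)|\le2\eps+2\eta<2$ for all $x$. The continuous function $x\mapsto\Phi(x,\xi)-\Phi(x,\zeta)$ therefore omits $\frac12+\Z$. Since $U$ is connected, its oscillation is at most $1$.

Now fix $x,x'$ and put $g=\Phi(x,\cdot)-\Phi(x',\cdot)$. We have just shown that $g$ maps each class to a set of diameter at most $1$. Since $V$ is connected, $g(V)$ is an interval, and so its length is at most $m$.
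\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Theorem \ref{thm:upper}(i) shows that (a) implies (b), and (b) clearly implies (c).

Assume (c), and let $h=N^{-1/2}\to0$ along the given sequence. Put $\mathcal C=\{1/4\le|\xi|\le1/2\}$. By Lemma \ref{lem:winding} and homogeneity, $|\square\Phi|\le mh^2$ on every product of a dyadic box in $[0,1]^d$ and a dyadic box in $\mathcal C$, both of width $h$.

Take a segment $[x,x']$ in $[0,1]^d$ and a segment $[\xi,\xi']$ in the interior of $\mathcal C$. Cut both where they cross the dyadic grid. Mixed differences add over the products of the pieces, so
\[
|\square\Phi(x,x';\xi,\xi')|\le mh^2\Big(\frac{d|x-x'|}h+d+1\Big)\Big(\frac{d|\xi-\xi'|}h+d+1\Big).
\]
Let $h\to0$. Then $\Phi(x,\cdot)-\Phi(x',\cdot)$ is locally Lipschitz in the interior of $\mathcal C$, with constant $d^2m|x-x'|$. By homogeneity the same holds on $\R^d\setminus\{0\}$. This gives \eqref{eq:ML} with $M=d^2m$ for segments $[\xi,\xi']$ that miss $0$, and then for all segments by continuity. So (a) holds.

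To prove \eqref{eq:hess}, take a Lebesgue point of the bounded matrix $(\p_{x_i}\p_{\xi_j}\Phi)$ in the interior of $[0,1]^d\times\mathcal C$, with value $S$. Let $x_0+h[0,1]^d$ and $\xi_0+h[0,1]^d$ be dyadic boxes whose product contains the point, and set
\[
R_h(u,v)=h^{-2}\,\square\Phi(x_0+hu,x_0;\xi_0+hv,\xi_0),\qquad u,v\in[0,1]^d.
\]
These functions are uniformly Lipschitz and vanish when $u=0$ or $v=0$. Their mixed derivatives tend to $S$ in $L^1$. A subsequence converges uniformly to some $R$. The function $R-u^TSv$ has zero mixed differences and vanishes when $u=0$ or $v=0$, so $R=u^TSv$.

By (c), $r_\eps(e^{2\pi\ii R_h})\le r$. Hence $r_{\eps'}(e^{2\pi\ii u^TSv})\le r$ for every $\eps'>\eps$. Suppose $S_{ij}\ne0$ and put $n=\lceil|S_{ij}|\rceil$. Sampling at $u=(k/n)e_i$ and $v=(l/|S_{ij}|)e_j$, for $0\le k,l<n$, gives an $n\times n$ Fourier matrix. All its singular values equal $\sqrt n$. The Eckart--Young theorem in the Frobenius norm gives $n(n-r)\le\eps'^2n^2$. Letting $\eps'\downarrow\eps$ yields $|S_{ij}|\le r/(1-\eps^2)$. Homogeneity extends this from $\mathcal C$ to almost every $\xi$.

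Finally, let $\Phi$ be $C^1$. On a middle pair with centers $c_A,c_B$, put $R^{AB}(x,\xi)=\square\Phi(x,c_A;\xi,c_B)$. The gradient of $\Phi$ is uniformly continuous on $[0,1]^d\times\mathcal C$. By homogeneity, $\nabla_xR^{AB}=o(N)$ and $\nabla_\xi R^{AB}=o(1)$, uniformly over middle pairs. Rounding $x$ and $\xi$ to the sample points moves them by at most $1/N$ and $1$, so it changes $R^{AB}$ by $o(1)$. A bound for sampled blocks at accuracy $\eps$ therefore gives (c), with the same $r$, at every accuracy in $(\eps,1)$. All the conclusions follow.
\end{proof}

\subsection{The three rank bounds are optimal}

\begin{theorem}\label{thm:lower}
Fix $\mu>0$.
\begin{itemize}
\item[(i)] There are $c>0$ and a $C^1$ phase $\Phi$ such that $\Phi-x\cdot\xi$ has mixed Lipschitz constant at most $\mu$ and the following holds. For every $\eps\le c$, infinitely many $N$ have a middle pair with $r_\eps(A,B)\ge c\eps^{-\kappa}$.
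\item[(ii)] For every integer $s\ge2$ there is $c=c(d,s,\mu)>0$ with the following property. For each pair with $w_Aw_B=1$ and each $\eps\le1/16$, some phase with $\|\Phi-x\cdot\xi\|_s\le\mu$ has $r_\eps(A,B)\ge c(\Lambda_\eps^d+\T_s)$.
\item[(iii)] For the analytic phase
\begin{equation}\label{eq:example}
\Phi(x,\xi)=x\cdot\xi+\frac{\mu\,x_1\xi_1^3}{\xi_1^2+\sum_{j=2}^d(1+x_j)^2\xi_j^2}
\end{equation}
and every pair of boxes, there is $c=c(\mu,A,B)>0$ such that
\[
r_\eps(A,B)\ge c\,\frac{\log^d(1/\eps)}{\log\log(1/\eps)}\qquad\text{for all }\eps\le1/16.
\]
\end{itemize}
\end{theorem}

For small $\mu$ all these phases have mixed Hessian close to the identity, so a nondegeneracy assumption would not improve Theorem \ref{thm:upper}.

We use two lemmas. The first follows the counting method of Alon, Frankl and R\"odl \cite{AFR}. It relies on Warren's theorem \cite{Warren}: if $m\ge k\ge1$, then $m$ real polynomials of degree at most $D$ in $k$ real variables realize at most $(4eDm/k)^k$ sign patterns in $\{\pm1\}^m$.

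\begin{lemma}\label{lem:bumps}
Let $0<\eps\le1/4$, $\tau>0$ and $0<p,p'\le2$. Let $\{x_i\}\subset[0,1]^d$ be $p$-separated, let $\{\theta_j\}\subset[-1,1]^{d-1}$ be $p'$-separated, and put $\xi^j=\tau(1,\theta_j)$. To each sign matrix $\sigma=(\sigma_{ij})$ one can assign a $C^\infty$ phase $\Psi_\sigma$ with these properties.
\begin{itemize}
\item[(a)] $\Psi_\sigma$ vanishes unless $|x-x_i|<p/2$ for some $i$. On $|\xi|=1$,
\[
|\p_x^\alpha\p_\xi^\gamma\Psi_\sigma|\le C_{\alpha\gamma}\,(\eps/\tau)\,p^{-|\alpha|}p'^{-|\gamma|}.
\]
In particular its mixed Lipschitz constant is at most $C\eps/(\tau pp')$.
\item[(b)] If a matrix $K'$ is entrywise within $\eps$ of the kernel of $x\cdot\xi+\Psi_\sigma$ at the points $(x_i,\xi^j)$, then $\operatorname{Im}(e^{-2\pi\ii x_i\cdot\xi^j}K'_{ij})$ has sign $\sigma_{ij}$.
\item[(c)] If there are $n$ points of each kind, then for some $\sigma$ every such $K'$ has rank greater than $n/32$.
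\end{itemize}
The same holds in each of the other cones $\{\pm\xi_i=|\xi|\}$.
\end{lemma}

\begin{proof}
Fix a real smooth $\chi$ supported in $(-\frac12,\frac12)^{2d-1}$ with $\chi(0)=1$. Set $\Psi_\sigma=0$ for $\xi_1\le0$, and otherwise
\[
\Psi_\sigma(x,\xi)=\frac{\eps\,\xi_1}{\tau}\sum_{i,j}\sigma_{ij}\,
\chi\Big(\frac{x-x_i}p,\frac{\theta-\theta_j}{p'}\Big),\qquad
\theta=\frac{(\xi_2,\dots,\xi_d)}{\xi_1}.
\]
The terms have disjoint supports, on which $\xi_1\ge|\xi|/2$. This gives (a). Since $\Psi_\sigma(x_i,\xi^j)=\eps\sigma_{ij}$ and $\sin2\pi\eps\ge4\eps$, we get (b).

For $n<32$, (c) holds because $K'\ne0$. Otherwise let $r=\lfloor n/32\rfloor$. On matrices of rank at most $r$, the $n^2$ numbers in (b) are quadratic polynomials in $4nr$ real parameters. They realize at most $(2en/r)^{4nr}\le(64e)^{n^2/8}<2^{n^2}$ sign patterns, so some $\sigma$ is missed.
\end{proof}

The second lemma uses the two-constants theorem \cite[Section 4.5]{Klimek} in the following form, which holds because real boxes are not pluripolar. Let $U\subset\mathbb C^d$ be open, bounded and convex, let $Q\subset U$ be a real box, and let $P\subset U$ be compact. Then there is $\vartheta\in(0,1]$ such that $\sup_P|f|\le(\sup_Q|f|)^\vartheta$ for all holomorphic $f$ on $U$ with $|f|\le1$.

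\begin{lemma}\label{lem:det}
Let $K:\R^d\times\R^d\to\mathbb C$ be real analytic, with Taylor coefficients $c_{\alpha\gamma}$ at the origin. Suppose that for all large $n$ there is a set $J_n$ of multi-indices of order at most $C_0n$ with
\[
\big|\det(c_{\alpha\gamma})_{\alpha,\gamma\in J_n}\big|\ge e^{-C_0n\#J_n}.
\]
Then for any boxes $Q,Q'$ there is a constant $C'$ such that $r_\eps(K|_{Q\times Q'})\ge\#J_n/2$ whenever $n$ is large and $\eps\le e^{-C'n}$.
\end{lemma}

\begin{proof}
Constants here may depend on $K,Q,Q',C_0$. The function $K$ is bounded and holomorphic on $U\times U$, where $U$ is a thin convex neighborhood of a real box containing $0$, $Q$ and $Q'$. Let $P\subset U$ be a closed polydisc about $0$.

Put $r=r_\eps(K|_{Q\times Q'})$, and let $E\subset\ell^\infty(Q)$ be the span of the columns of an approximant of rank $r$. Let $\lambda$ be a functional of norm one that vanishes on $E$. Then $\zeta\mapsto\lambda(K(\cdot,\zeta))$ is holomorphic on $U$, bounded by $\sup|K|$, and at most $\eps$ in modulus on $Q'$. So it is $O(\eps^{\vartheta'})$ on $P$ for some $\vartheta'>0$, uniformly in $\lambda$. By the Hahn--Banach theorem, $K(\cdot,\zeta)$ is within $O(\eps^{\vartheta'})$ of $E$ for $\zeta\in P$. This is a rank-$r$ approximation on $Q\times P$. Repeating the argument in the first variable gives one on $P\times P$, with error $O(\eps^\vartheta)$ for some $\vartheta>0$.

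By Cauchy's estimate and Hahn--Banach, the Taylor coefficient functionals of order at most $C_0n$ extend to $\ell^\infty(P)$ with norm $e^{O(n)}$. Apply them in each variable to $K$ and to the approximant. The matrix $(c_{\alpha\gamma})_{J_n\times J_n}$ then has entries at most $e^{O(n)}$, and it is entrywise within $e^{O(n)}\eps^\vartheta$ of a matrix of rank at most $r$. Its size $D=\#J_n$ is polynomial in $n$. Hence all its singular values are at most $e^{C_1n}$, and all but $r$ of them are at most $e^{C_1n}\eps^\vartheta$.

If $r<D/2$, the determinant is at most $e^{C_1nD}\eps^{\vartheta D/2}$ in modulus. This contradicts the hypothesis once $C'>2(C_0+C_1)/\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part (i).} Let $\eps_n=c_0n^{-1/\kappa}$ with a small $c_0\le1/4$. Choose a sequence $(n_k)_{k\ge2}$ in which every positive integer occurs infinitely often. For each $k$ put $h=2^{-k}$, $N=4^k$ and $n=n_k$, and consider the middle pair
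\[
A_k=[h,2h]^d,\qquad B_k=[N/2-1/h,\,N/2]\times[0,1/h]^{d-1}.
\]
Let $p=h/\lceil n^{1/d}\rceil$ and $p'=h/\lceil n^{1/(d-1)}\rceil$. Divide $A_k$ into cubes of width $p$ and $[0,h]^{d-1}$ into cubes of width $p'$, and choose $n$ centers from each family. Lemma \ref{lem:bumps}(c), with $\tau=N/2$ and accuracy $\eps_n$, provides a phase $\Psi_k$ that vanishes for $x$ outside the interior of $A_k$.

We have $\eps_n/\tau\le8c_0pp'$. So the mixed derivatives of $\Psi_k$ are $O(c_0)$, and $\|\Psi_k\|_1=O(2^{-k})$. The $A_k$ have disjoint interiors. Thus $\Psi=\sum_k\Psi_k$ is $C^1$, and its mixed Lipschitz constant is $O(c_0)$, which we make at most $\mu$. For $\Phi=x\cdot\xi+\Psi$ we have $r_{\eps_n}(A_k,B_k)>n/32$ whenever $n_k=n$. Given $\eps\le c_0$, take $n=\lfloor(c_0/\eps)^\kappa\rfloor$, so that $\eps\le\eps_n$.

\emph{Part (ii).} It suffices to attain the two terms separately. For $\Phi=x\cdot\xi$ and $w_Aw_B=1$, the block has the same rank as $e^{2\pi\ii u\cdot v}$ on unit cubes. The coefficient matrix of this kernel is diagonal, with entries $(2\pi\ii)^{|\alpha|}/\alpha!$. On $J_n=\{0,\dots,\lfloor n/\log n\rfloor\}^d$ we have $\alpha!\le e^{dn}$. Lemma \ref{lem:det} with $n=\lfloor\log(1/\eps)/C'\rfloor$ recovers the classical bound $r_\eps\gtrsim\Lambda_\eps^d$. Values of $\eps$ bounded away from zero are covered by $r_\eps\ge1$.

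For the second term put $\rho=(\eps/N_B)^{1/s}$, so that $\T_s=\min\{(a/\rho)^d,(b/\rho)^{d-1}\}$. Let $p=p'=C_1\rho$ with $C_1$ large. If $p>\min(a,b)$, then $\T_s\le C_1^d$ and we are done.

Otherwise, note that one face of $B$ lies in a hyperplane $\{\pm\xi_i=N_B\}$. That face lies in the corresponding cone, and its angular coordinates fill a cube of width $b$. So we can choose $n\ge C_1^{-d}\T_s$ points that are $p$-separated in $A$, and as many in this cube. Lemma \ref{lem:bumps} with $\tau=N_B$ gives a phase with $r_\eps(A,B)>n/32$ and $\|\Psi_\sigma\|_s\le C\rho^sp^{-s}\le\mu$.

\emph{Part (iii).} Every $B$ contains the image of a box under $(\tau,\theta)\mapsto\tau(1,\theta)$, where $\tau$ may now be negative. Put $y_1=x_1$. For $2\le j\le d$ put $y_j=1+x_j$, $\theta_j=\xi_j/\xi_1$ and $z_j=y_j\theta_j$. Adding $\xi_2+\dots+\xi_d$ to the phase does not change ranks, and it turns the kernel into
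\[
K=e^{2\pi\ii\tau(y_1G+Z)}=\sum_{k,m\ge0}\frac{(2\pi\ii)^{k+m}}{k!\,m!}\,y_1^k\tau^{k+m}G^kZ^m,
\qquad G=1+\frac\mu{1+\sum z_j^2},\quad Z=\sum z_j .
\]
This function of $y$ and $(\tau,\theta)$ is real analytic on all of $\R^d\times\R^d$.

The coefficient of $y_1^k(y_2,\dots,y_d)^\alpha\,\tau^l\theta^\gamma$ vanishes unless $\alpha=\gamma$ and $l\ge k$. So the coefficient matrix on
\[
J_n=\big\{(k,2\nu):\ 1\le k\le n/\log n,\ \nu\in\{0,\dots,n\}^{d-1}\big\}
\]
is triangular. Its diagonal entries are $(2\pi\ii)^k/k!$ times the coefficient of $z^{2\nu}$ in $G^k$.

As a power series in the variables $-z_j^2$, the function $G$ has all coefficients at least $\mu$ and constant term at least $1$. The same is then true of $G^k$. Since $k!\le e^n$, every diagonal entry has modulus at least $\mu e^{-n}$. Lemma \ref{lem:det} applies, and $\#J_n\gtrsim n^d/\log n$. Taking $n=\lfloor\log(1/\eps)/C'\rfloor$ completes the proof.
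\end{proof}

\section{A butterfly algorithm for mixed Lipschitz phases}\label{sec:alg}

We now show that \eqref{eq:ML} also suffices for fast summation. The scheme has the shift-and-add structure of hierarchical backprojection \cite{Brady,BB}. What we add is its analysis under \eqref{eq:ML} alone, together with a lower bound.

\subsection{The algorithm}

Let $N=2^n\ge4$, $1/N\le\eps\le1/2$ and, without loss of generality, $M\ge1$. Assign each $\xi\in\Omega$ to one cone and treat the cones in turn. In the coordinates \eqref{eq:cone}, $\tau$ is an integer in $[0,N/2]$; we take $\theta=0$ for $\xi=0$.

Let $\delta$ be the largest power of two not exceeding $\eps/(2\pi Mn)$, and let $q=\lceil\log_2(4n/\eps)\rceil$. Put $z_\tau=e^{2\pi\ii\tau/(8N)}$, so that $|z_\tau-1|<1/2$. For real $y$ define the Laurent polynomial
\[
P_y(z)=z^{\lfloor y\rfloor}\sum_{k=0}^q\binom{y-\lfloor y\rfloor}k(z-1)^k=\sum_ic_i(y)z^i,
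\]
which has at most $q+1$ terms. The binomial coefficients have modulus at most one for all $k$, so
\begin{equation}\label{eq:filter}
|P_y(z_\tau)-e^{2\pi\ii\tau y/(8N)}|\le2^{-q}.
\end{equation}

\begin{enumerate}
\item \emph{Preliminaries.} Level $\ell\in\{0,\dots,n\}$ pairs the dyadic boxes $A\subset[0,1]^d$ of width $2^{-\ell}$ with the dyadic boxes $\Theta\subset[-1,1]^{d-1}$ of width $\delta2^{\ell-n}$. Denote their lower corners by $x_A$ and $\theta_\Theta$. Each pair carries numbers $g_j^{A\Theta}$ for integers $|j|\le W_\ell$, where $W_n=0$ and $W_{\ell-1}=W_\ell+\lceil8M2^{n-\ell}\rceil+q$.

\item \emph{Initialization.} Assign each $\xi$ to one box $\Theta$ of level $0$ that contains its $\theta$. For $A=[0,1]^d$, compute
\[
g_j^{A\Theta}=\sum_{\xi\text{ assigned to }\Theta}z_\tau^j\,e^{2\pi\ii\Phi(0,\xi)}\widehat f(\xi)
\]
by one FFT of length $8N$ for each $\Theta$.

\item \emph{Recursion.} For $\ell=1,\dots,n$ and each pair $(A,\Theta)$ of level $\ell$, let $A'$ be the parent of $A$ and set
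\[
y=8N[\phi(x_A,\theta_\Theta)-\phi(x_{A'},\theta_\Theta)],\qquad
g_j^{A\Theta}=\sum_{\Theta'\text{ child of }\Theta}\ \sum_ic_i(y)\,g_{j+i}^{A'\Theta'}.
\]
By \eqref{eq:lipx}, $|y|\le8M2^{n-\ell}$. So every value on the right is available.

\item \emph{Termination.} At level $n$ the corners $x_A$ are the points of $X$. The contribution of the cone at $x_A$ is $\sum_\Theta g_0^{A\Theta}$.
\end{enumerate}

\subsection{Complexity analysis}

We charge one unit for an arithmetic operation, a rounding, or an evaluation of $\Phi$ or of an exponential. A \emph{linear circuit} is a sequence of gates, each forming a linear combination of two inputs or earlier gates with arbitrary complex coefficients. Its outputs are distinct gates. Once its coefficients are computed, the algorithm above is such a circuit.

\begin{theorem}\label{thm:alg}
Let $N\ge4$ be a power of two and let $1/N\le\eps\le1/2$.
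\begin{itemize}
\item[(i)] Under \eqref{eq:ML}, the algorithm applies a matrix that is entrywise within $\eps$ of $(e^{2\pi\ii\Phi(x,\xi)})_{X\times\Omega}$. Its cost is at most
\[
C(d,M)\,\eps^{1-d}N^d\,(\log N)^d\,\log(\eps^{-1}\log N).
\]
\item[(ii)] For each $\mu>0$ there is $c=c(d,\mu)>0$ such that the following holds if $\eps\le c$. There is a phase $\Phi$, depending on $N$ and $\eps$, such that $\Phi-x\cdot\xi$ has mixed Lipschitz constant at most $\mu$ and every linear circuit with entrywise error at most $\eps$ has at least $c\,\eps^{1-d}N^d/\log N$ gates.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (i).} Fix $x\in X$ and $\xi=\tau(1,\theta)$. Let $x_\ell,\theta_\ell$ be the corners of their boxes at level $\ell$, and let $y_\ell$ be the corresponding value of $y$. By induction, the computed matrix entry is $e^{2\pi\ii\Phi(0,\xi)}\prod_{\ell=1}^nP_{y_\ell}(z_\tau)$. Since $x_0=0$ and $x_n=x$,
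\[
\Phi(x,\xi)-\Phi(0,\xi)-\sum_{\ell=1}^n\frac{\tau y_\ell}{8N}
=\tau\sum_{\ell=1}^n\square\phi(x_\ell,x_{\ell-1};\theta,\theta_\ell).
\]
Each level contributes at most $(N/2)\cdot M2^{-\ell}\cdot\delta2^{\ell-n}=M\delta/2$ to the right side. By \eqref{eq:filter}, the error in the entry is at most
\[
\pi Mn\delta+(1+2^{-q})^n-1\le\eps/2+e^{\eps/4}-1\le\eps .
\]

Level $\ell$ has $(2/\delta)^{d-1}N^d2^{\ell-n}$ pairs. Each costs $O(qW_\ell+q^2)$ in the recursion, including the computation of the $c_i(y)$, and $W_\ell\lesssim2^{n-\ell}+q(n-\ell)$. The recursion therefore costs $O(\delta^{1-d}N^d(nq+q^2))$. The other steps cost $O(\delta^{1-d}N^dn)$. Since $q\lesssim n$ and $1/\delta\lesssim n/\eps$, the bound follows.

\emph{Part (ii).} Let $k=\lceil C_1\eps N\rceil\le(C_1+1)\eps N$. Apply Lemma \ref{lem:bumps} to all points of $X$ and to the frequencies $(N/4,kj)$ with $j\in\Z^{d-1}$ and $|kj|\le N/4$. Here $\tau=N/4$, $p=1/N$ and $p'=4k/N$, which is at most $2$ for small $c$. The mixed Lipschitz constant of $\Psi_\sigma$ is at most $C\eps N/k\le\mu$ for large $C_1$. The number $m$ of signs satisfies $\eps^{1-d}N^d\lesssim m\le N^{2d}$.

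Suppose that $S$ gates suffice for every $\sigma$. Then $S\ge N^d$, and we may assume $4S\le m$. There are at most $(2S)^{3S}$ choices of wiring and outputs. For each choice, the real and imaginary parts of the matrix entries are polynomials of degree at most $S$ in $4S$ real parameters. Lemma \ref{lem:bumps}(b) and Warren's theorem give
\[
2^m\le(2S)^{3S}(em)^{4S}\le(em)^{7S}.
\]
Hence $S\gtrsim m/\log N$.
\end{proof}

\section{Examples}\label{sec:examples}

\textbf{Example 1.} Integration over ellipses, the first test case of \cite{LYY}, has the phase
\[
\Phi(x,\xi)=x\cdot\xi+\sqrt{c_1^2(x)\xi_1^2+c_2^2(x)\xi_2^2}.
\]
For positive analytic $c_1,c_2$, the rank is $O(\log^2(1/\eps)/\log\log(1/\eps))$ on all admissible pairs, including those that contain the singularity. For positive Lipschitz $c_1,c_2$, the phase is still mixed Lipschitz. The rank is then $O(\eps^{-2/3})$, and Theorem \ref{thm:alg}(i) applies.

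\medskip\noindent
\textbf{Example 2.} Let $\Phi=x\cdot\xi+c(x)\|\xi\|$, where $c$ is continuous and $\|\cdot\|$ is any norm, smooth or not. By Theorem \ref{thm:converse}, the ranks are uniformly bounded exactly when $c$ is Lipschitz.

\medskip\noindent
\textbf{Example 3.} The planar phase $\Phi=x\cdot\xi+|x_1\xi_1-\xi_2|$ is locally Lipschitz and piecewise polynomial, yet it lacks the low-rank property. The points $x=(N^{-1/2},0)$, $x'=0$, $\xi=(N/2,\sqrt N/2)$ and $\xi'=(N/2,0)$ lie in one middle pair and give $|\square\Phi|=\sqrt N$. By Lemma \ref{lem:winding}, this pair has $r_{1/2}(A,B)\ge\log N/(4\log17)$.

\section{Conclusion}\label{sec:conclusion}

For homogeneous phases, the low-rank property behind butterfly algorithms is equivalent to boundedness of the mixed second derivatives. Neither analyticity nor separation from $\xi=0$ is needed. Further regularity governs the dependence on the accuracy, which we have determined in the worst case for mixed Lipschitz, $C^s$ and analytic phases.

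Two gaps remain. The bounds of Theorem \ref{thm:alg} differ by powers of $\log N$, and we do not know whether $O(N^d\log N)$ operations suffice at fixed accuracy for every mixed Lipschitz phase. Also, the constant in Theorem \ref{thm:lower}(iii) depends on the boxes, as it must by Theorem \ref{thm:upper}(ii). We have not located the accuracy at which the analytic rank on a given pair passes from order $\Lambda_\eps^d$ to order $\log^d(1/\eps)/\log\log(1/\eps)$.

\end{document}
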